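\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,bm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\textnormal{var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\R}{\mathcal{R}}

\title{\bf Edge interventions in networks: a short proof of asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference on the causal effects of connections in a network rests on a central limit theorem for dependent summands. Chen, Hu, and Jiang (2026) obtain such a theorem for their inverse probability weighting estimator by Stein's method. We give a short proof that applies one Lipschitz bound to an exact formula for the derivative of the characteristic function. It needs no Stein equation, second-order expansion, fourth-moment calculation, or cumulants, and it quotes only L\'evy's continuity theorem. The original local dependence assumption is printed as pairwise independence but used as joint independence. We prove the theorem under the joint reading, and also under exactly the dependence properties that the original proof invokes. An exponential random graph model shows that the theorem is false under the pairwise reading.

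\medskip
\noindent{\bf Keywords:} central limit theorem; characteristic function; dependency graph; inverse probability weighting; local dependence
\end{abstract}

\section{Introduction}

Design-based inference in networks requires limit theorems for averages whose terms are correlated through the treatment assignment \citep[e.g.,][]{aronow2017,leung2022}. \citet{chen2026} study the case in which the treatments are the edges themselves. Their main result, Theorem~3 of that paper, is the asymptotic Normality of an inverse probability weighting (IPW) estimator under local dependence. Their proof uses the method of \citet{stein1972} in the form developed for dependency graphs \citep[e.g.,][]{baldi1989,ross2011}. It quotes derivative bounds for the solution of Stein's equation, controls a Taylor remainder, bounds the variance of a quadratic form, and converts a Wasserstein bound into a Kolmogorov bound.

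We give a proof with none of these four steps. We write the derivative of the characteristic function $\varphi$ of the standardized estimator exactly as a sum over neighboring pairs of units. Each term factorizes once the neighbors of the pair are removed, and the inequality $|\ee^{\ii x}-\ee^{\ii y}|\le|x-y|$ bounds the cost of removing them. Thus $\varphi$ nearly solves $\varphi'(t)=-t\varphi(t)$, and integration finishes the proof.

The ingredients have clear precedents. The differential equation for $\varphi$ is due to \citet{tikhomirov1980}; see also \citet{bolthausen1982}. Removing the neighbors of a pair goes back to \citet{barbour1989}, and \citet{rollin2017} and \citet{eichelsbacher2021} combine these two ideas through Taylor expansions. The exact sum over pairs appears, for solutions of Stein's equation, in \citet{janisch2026}. Our contribution is a shorter argument, not a new method: applying the exact sum to the exponential function makes both the expansions and Stein's equation unnecessary.

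One hypothesis needs care. The local dependence assumption of \citet{chen2026} is printed as a pairwise condition, whereas their proof uses joint independence. We show that the theorem is false under the literal pairwise reading, so that version cannot be proved. Our results cover both network models studied by those authors and every case in which the dependence properties invoked in their proof hold.

Section~\ref{sec::setup} recalls the framework. Section~\ref{sec::results} states the results and compares the proof with earlier ones, and Section~\ref{sec::conclusion} discusses its scope. Complete proofs are in the Supplementary Material.

\section{The framework for edge interventions}
\label{sec::setup}

\subsection{Setup}

The setting is that of \citet{chen2026}. We index units by $j,k,l,m\in\mathcal{N}=\{1,\ldots,n\}$ and reserve $\ii$ for the imaginary unit. The treatment is the random adjacency matrix $\bm{A}$ of an undirected network on $\mathcal{N}$. The covariates $\bm{X}$ and the potential outcomes $Y_j(\bm{a})$ are held fixed. Unit $j$ has a prespecified exclusion neighborhood $\mathcal{N}_j$, and its local treatment is $\bm{A}_j=(A_{kl}:k,l\in\mathcal{N}_j)$. All of these objects may change with $n$.

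\begin{assumption}[Local interference]
\label{asm::local}
The potential outcome $Y_j(\bm{a})$ is a function of $\bm{a}_j$ alone, written $Y_j(\bm{a}_j)$.
\end{assumption}

\subsection{Causal estimand and estimator}

Let $e(\bm{a}_j)$ count the edges of $\bm{a}_j$. A treatment strategy $\delta$ with parameter $\lambda_\delta$ draws a local treatment $\bm{A}_j^\delta$ from the tilted distribution
\[
\pr(\bm{A}_j^\delta=\bm{a}_j)=w_j(\bm{a}_j)\,\pr(\bm{A}_j=\bm{a}_j),
\qquad
w_j(\bm{a}_j)=\frac{\exp\{e(\bm{a}_j)\lambda_\delta\}}{\E[\exp\{e(\bm{A}_j)\lambda_\delta\}]}.
\]
The estimand is $\theta^\delta=n^{-1}\sum_j\theta_j^\delta$, where $\theta_j^\delta=\E\{Y_j(\bm{A}_j^\delta)\}$.

\begin{assumption}[Overlap]
\label{asm::overlap}
For some $\alpha>0$ that does not depend on $n$, every $j$ and $\bm{a}_j$ satisfy $\alpha\,\pr(\bm{A}_j^\delta=\bm{a}_j)\le\pr(\bm{A}_j=\bm{a}_j)$.
\end{assumption}

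\begin{assumption}[Unconfoundedness]
\label{asm::unconf}
Given $\bm{X}$, the distribution of $\bm{A}$ is the same for all values of the potential outcomes.
\end{assumption}

The network follows a constrained exponential random graph model (ERGM), meaning that $\pr(\bm{A}=\bm{a})\propto\exp\{\eta^\top g(\bm{a},\bm{x})\}$ over the networks whose edges lie in a given set of eligible pairs. As in the asymptotic analysis of \citet{chen2026}, the fitted parameter is regarded as fixed and as generating the data. Their IPW estimator is then
\[
\hat\theta_1^\delta=\frac1n\sum_{j=1}^n w_j(\bm{A}_j)Y_j(\bm{A}_j).
\]
With $\sigma^2=n^2\var(\hat\theta_1^\delta)>0$, its standardized version is
\begin{equation}
\label{eq::W}
W=\frac{\hat\theta_1^\delta-\theta^\delta}{\sqrt{\var(\hat\theta_1^\delta)}}=\sum_{j=1}^n W_j,
\qquad
W_j=\frac{w_j(\bm{A}_j)Y_j(\bm{A}_j)-\theta_j^\delta}{\sigma}.
\end{equation}
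We call the outcomes bounded if $|Y_j(\bm{a}_j)|\le M$ for a constant $M$ that does not depend on $n$.

\section{Asymptotic properties}
\label{sec::results}

\subsection{Asymptotic Normality}

Each unit has a dependence neighborhood $\R_j\subset\mathcal{N}$, and we write $D=\max_j|\R_j|$. In this notation, the rate conditions in Theorem~3 of \citet{chen2026} are
\begin{equation}
\label{eq::rates}
\frac{nD^2}{\sigma^3}\to0,\qquad
\frac{n^{1/2}D^{3/2}}{\sigma^2}\to0,\qquad
\frac1{n^2}\sum_{j=1}^n|\R_j|\to0 .
\end{equation}

\begin{assumption}[Local dependence]
\label{asm::dep}
Whenever $k=j$ or $k\in\R_j$, we have $(\bm{A}_j,\bm{A}_k)\ind(\bm{A}_l:l\notin\R_j\cup\R_k)$.
\end{assumption}

Assumption~\ref{asm::dep} holds under the usual meaning of local dependence, in which the $\R_j$ are the closed neighborhoods of a dependency graph. In such a graph, two disjoint sets of units with no link between them have independent local treatments.

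It also holds in both models of \citet{chen2026}. In the Bernoulli random graph model, two independent local treatments cannot share a nondegenerate edge variable. Their pairwise condition, $\bm{A}_j\ind\bm{A}_l$ for $l\notin\R_j$, therefore makes the two sides in Assumption~\ref{asm::dep} functions of disjoint sets of independent edges. In their version of the block model of \citet{schweinberger2015}, $\R_j$ is the block of unit $j$, it contains $\mathcal{N}_j$, and the within-block subnetworks are mutually independent.

\begin{theorem}
\label{th::CLT}
Under Assumptions~\ref{asm::local} to~\ref{asm::dep}, with bounded outcomes and $nD^2/\sigma^3\to0$,
\[
\frac{\hat\theta_1^\delta-\theta^\delta}{\sqrt{\var(\hat\theta_1^\delta)}}\xrightarrow{d}N(0,1).
\]
\end{theorem}

Theorem~\ref{th::CLT} is Theorem~3 of \citet{chen2026} with local dependence read jointly. It uses only the first limit in~\eqref{eq::rates}, allows $D$ to grow, and puts no further restriction on the order of the variance. Section~\ref{app::main} contains the entire proof.

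\subsection{The role of the dependence assumption}
\label{sec::dependence}

The original proof invokes the following three properties of the neighborhoods:
\begin{itemize}
\item[(a)] $k\in\R_j$ if and only if $j\in\R_k$;
\item[(b)] $W_j\ind\sum_{l\notin\R_j}W_l$;
\item[(c)] $W_jW_k$ and $W_lW_m$ are uncorrelated if $k\in\R_j$, $m\in\R_l$, and $l,m\notin\R_j\cup\R_k$.
\end{itemize}
That proof prints an intersection in (c), although its count of $2D$ units indicates a union. The version with the union is the weaker hypothesis. All three properties hold for a dependency graph, but Assumption~\ref{asm::dep} asks for more joint independence than they state. The next result shows that no case of the original argument is lost.

\begin{theorem}
\label{th::original}
Under Assumptions~\ref{asm::local} to~\ref{asm::unconf}, properties (a) to (c), and the rate conditions~\eqref{eq::rates}, with bounded outcomes, the conclusion of Theorem~\ref{th::CLT} holds.
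\end{theorem}

The proof of Theorem~\ref{th::original} replaces one step in the proof of Theorem~\ref{th::CLT} by a short variance bound, as used by \citet{bolthausen1982} and \citet{chen2026}. Some hypothesis on pairs of units, such as Assumption~\ref{asm::dep} or (c), is unavoidable.

\begin{theorem}
\label{th::counter}
There is a sequence of constrained ERGMs with bounded outcomes that satisfies Assumptions~\ref{asm::local} to~\ref{asm::unconf}, property (a), the rate conditions~\eqref{eq::rates}, and $\bm{A}_j\ind(\bm{A}_l:l\notin\R_j)$ for every $j$, but for which $W$ has a non-Normal limit.
\end{theorem}

Theorem~\ref{th::counter} rules out the pairwise reading, and even the stronger reading in which each single unit is independent of all its non-neighbors together. The failure of the central limit theorem under pairwise independence is classical \citep[e.g.,][]{janson1988b}. Our example places the familiar device of a shared random sign inside an ERGM.

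\subsection{Comparison with existing proofs}

Earlier arguments for locally dependent sums take three routes. Many of them aim at error bounds, so we compare only the parts needed for convergence in distribution.

The first route is Stein's method. Removing the neighbors of a pair avoids the fourth-moment calculation \citep{barbour1989}, and \citet{vershynin} gives a compact account. One must still solve Stein's equation and bound the derivatives of its solution. The identity~\eqref{eq::exact} below is the secant identity in the proof of Lemma~6 of \citet{janisch2026}, written for $x\mapsto\ee^{\ii tx}$; related integral identities appear in \citet{chenshao2004}. For this function, the required smoothness is immediate.

The second route uses cumulants \citep{janson1988a}. It needs the vanishing of mixed cumulants across independent groups, a count of connected index sets of every size, and a theorem that turns convergence of cumulants into convergence in distribution. Our proof counts only pairs.

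The third route, through the characteristic function, is the closest to ours. The argument of \citet{bolthausen1982} uses a second-order expansion and a fourth-moment calculation. \citet{rollin2017} and \citet{eichelsbacher2021} can dispense with the latter, and Lemma~3.3 of \citet{eichelsbacher2021} already yields an inequality of the form~\eqref{eq::ode}. Its proof makes three Taylor expansions, with remainder functions of two orders, and collects the remainders in an auxiliary process. We obtain the inequality from the exact identity and one Lipschitz bound.

\section{Concluding remarks}
\label{sec::conclusion}

The proof of Theorem~\ref{th::CLT} uses the maximum $D$ only for convenience. Keeping $|\R_j|+|\R_k|$ in place of $2D$ shows that, under (a), the condition $\sigma^{-3}\sum_j|\R_j|^2\to0$ suffices. This condition, which also follows from the bound of \citet{barbour1989}, allows a few hubs with large dependence neighborhoods.

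The argument is designed for the limit theorem and does not give a Wasserstein bound or a sharp Berry--Esseen bound; for the latter, see \citet{janisch2026}. Like the original theorem, it does not account for the uncertainty from estimating the ERGM parameter.

\newpage
\appendix
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}
\LARGE{\bf Supplementary Material}
\end{center}

\section{Proofs}

We use L\'evy's continuity theorem in the following form: if the characteristic functions of a sequence of random variables converge to $\ee^{-t^2/2}$ at every real $t$, then the sequence converges in distribution to $N(0,1)$ \citep[Theorem~26.3]{billingsley1995}. All expectations below are finite sums, so they commute with derivatives and integrals.

\subsection{Proof of Theorem~\ref{th::CLT}}
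\label{app::main}

The weight $w_j(\bm{A}_j)$ is the likelihood ratio of $\bm{A}_j^\delta$ to $\bm{A}_j$, and it is at most $1/\alpha$ by overlap. Hence $W_j$ in~\eqref{eq::W} is a function of $\bm{A}_j$ with $\E(W_j)=0$ and $|W_j|\le b$, where $b=2M/(\alpha\sigma)$. Put
\[
V_j=\sum_{k\in\R_j}W_k,\qquad \varphi(t)=\E(\ee^{\ii tW}),
\]
and let $\sum_{(j,k)}$ run over the at most $nD$ ordered pairs with $k\in\R_j$.

\medskip
\noindent{\it Step 1: two identities.}
Since $W_j$ has mean zero and is independent of $W-V_j$,
\begin{align}
1&=\E(W^2)=\sum_j\E(W_jV_j)=\sum_{(j,k)}\E(W_jW_k),
\label{eq::one}\\
\varphi'(t)&=\ii\sum_j\E\left[W_j\left\{\ee^{\ii tW}-\ee^{\ii t(W-V_j)}\right\}\right]
=-t\sum_{(j,k)}\int_0^1\E\left\{W_jW_k\,\ee^{\ii t(W-uV_j)}\right\}du.
\label{eq::exact}
\end{align}

\noindent{\it Step 2: one bound.}
Fix a pair $(j,k)$ and let $S=\sum_{l\notin\R_j\cup\R_k}W_l$. Since $S$ is independent of $W_jW_k$,
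\begin{multline*}
\E\left\{W_jW_k\,\ee^{\ii t(W-uV_j)}\right\}-\E(W_jW_k)\,\varphi(t)\\
=\E\left[W_jW_k\left\{\ee^{\ii t(W-uV_j)}-\ee^{\ii tS}\right\}\right]-\E(W_jW_k)\,\E\left(\ee^{\ii tW}-\ee^{\ii tS}\right).
\end{multline*}
Both $W-uV_j$ and $W$ differ from $S$ by at most $2D$ summands $W_l$, each with a coefficient in $[0,1]$. By $|\ee^{\ii x}-\ee^{\ii y}|\le|x-y|$, each term on the right therefore has modulus at most $2|t|Db^3$. Summing over the pairs and using~\eqref{eq::one} and~\eqref{eq::exact} gives
\begin{equation}
\label{eq::ode}
|\varphi'(t)+t\varphi(t)|\le4nD^2b^3t^2 .
\end{equation}

\noindent{\it Step 3: integration.}
Integrating the derivative of $\ee^{s^2/2}\varphi(s)$ from $0$ to $t$, with $\varphi(0)=1$, we obtain
\begin{equation}
\label{eq::integrate}
\varphi(t)-\ee^{-t^2/2}=\int_0^t\ee^{(s^2-t^2)/2}\{\varphi'(s)+s\varphi(s)\}\,ds .
\end{equation}
The exponential factor is at most one, so by~\eqref{eq::ode} the integral has modulus at most $\frac43nD^2b^3|t|^3$. This tends to zero because $nD^2/\sigma^3\to0$, and the continuity theorem completes the proof. \QEDB

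\subsection{Proof of Theorem~\ref{th::original}}

Step~1 uses only (b), so we need only replace Step~2. Let $T=\sum_{(j,k)}W_jW_k$, which has mean one by~\eqref{eq::one}. Dropping $uV_j$ from the exponent in~\eqref{eq::exact} changes each expectation by at most $|t|Db^3$ and turns the right side into $-t\,\E(T\ee^{\ii tW})$. Hence
\[
|\varphi'(t)+t\varphi(t)|\le nD^2b^3t^2+|t|\,\E|T-1|\le nD^2b^3t^2+|t|\sqrt{\var(T)}.
\]
By (c), a term $W_jW_k$ of $T$ can be correlated with a term $W_lW_m$ only if $l$ or $m$ lies in $\R_j\cup\R_k$. By (a), there are at most $2\cdot2D\cdot D$ such pairs $(l,m)$. Each covariance is at most $b^4$, so $\var(T)\le4nD^3b^4$. Both $nD^2b^3$ and $nD^3b^4$ tend to zero by~\eqref{eq::rates}. Thus~\eqref{eq::integrate} gives $\varphi(t)\to\ee^{-t^2/2}$, and the continuity theorem applies. \QEDB

\subsection{Proof of Theorem~\ref{th::counter}}

Let $n=4q$. Divide the units into $q$ groups of four, split each group into two pairs, and make only these $2q$ pairs eligible for an edge. Encode the two edges of group $r$ by $\xi_r,\xi_r'\in\{-1,1\}$, with $1$ meaning present. Let $\mathcal{N}_j$ be the pair containing $j$, let $\R_j$ be its group, and let $Y_j$ be the sign of its pair. Take $\lambda_\delta=0$, so that all weights equal one. Draw the network from the constrained ERGM with $\eta=1$ and the single statistic $g=\log\cosh(\sum_r\xi_r\xi_r')$. The outcomes are bounded, (a) holds, and Assumptions~\ref{asm::local} to~\ref{asm::unconf} hold with $\alpha=1/2$.

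Put $\tau=\tanh1$. Since $\ee^{x}=(1+\tau x)\cosh1$ for $x=\pm1$, the probability mass function of the signs is
\[
\frac12\sum_{\epsilon=\pm1}\ \prod_{r=1}^q\frac{1+\epsilon\tau\xi_r\xi_r'}{4}.
\]
This function is unchanged when both signs in one group are reversed. Each sign is therefore uniform given all the other groups, which shows that $\bm{A}_j\ind(\bm{A}_l:l\notin\R_j)$ and $\theta^\delta=0$.

The displayed distribution is a mixture over a uniform sign $\epsilon$. Given $\epsilon$, the variables $\xi_r+\xi_r'$ are independent and identically distributed, with mean zero and variance $2(1+\epsilon\tau)$. Because $n\hat\theta_1^\delta=2\sum_r(\xi_r+\xi_r')$, we have $\sigma^2=2n$. Together with $D=4$, this verifies~\eqref{eq::rates}. Finally, $W=(2q)^{-1/2}\sum_r(\xi_r+\xi_r')$. By the classical central limit theorem applied given $\epsilon$, $W$ converges to the equal mixture of $N(0,1+\tau)$ and $N(0,1-\tau)$. This mixture has mean zero, variance one, and fourth moment $3(1+\tau^2)\ne3$, so it is not Normal. \QEDB

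\end{document}
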